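\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\newcommand{\dto}{\overset{\triangle}{\longrightarrow}}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title[Quasi-Equilibrium Problems and Harmonic Maps with Drift]{Quasi-Equilibrium Problems in Hadamard Spaces and Harmonic Maps with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khatibzadeh and Mohebbi \cite{km} studied equilibrium problems in Hadamard spaces under convexity assumptions on the bifunction. In this paper we replace convexity by a condition on barycenters, and use the resulting theory to solve elliptic systems that have a singular target and no variational principle. First we prove an existence theorem, valid in every Hadamard space, for quasi-equilibrium problems that are pseudo-monotone in the sense of Brezis. Then we write the equation of harmonic maps with a drift, which includes the Hermitian harmonic maps of Jost and Yau, as an equilibrium problem on a space of maps. For every Hadamard target and every smooth drift, we show that the Dirichlet problem has exactly one solution and that solutions are locally Lipschitz. Finally we consider equivariant maps over a closed manifold. When the target is locally compact, the set of solutions is nonempty and bounded if and only if every fixed point at infinity has positive degree. Examples from Hermitian geometry and game theory close the paper.
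\end{abstract}

\maketitle

\section{\bf Introduction}

Let $(X,d)$ be a complete metric space in which any two points $x,y$ are joined by a geodesic, and let $(1-t)x\oplus ty$ be the point of such a geodesic at distance $td(x,y)$ from $x$. One calls $X$ a Hadamard space if
\begin{equation}\label{cn}
d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. Geodesics are then unique, and each nonempty closed convex set $K$ has a nonexpansive nearest point projection $P_K$ (see \cite{bac,bh}). The quasi-linearization of Berg and Nikolaev \cite{bn} is
$$\ql{xy}{zw}=\tfrac12\{d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\},$$
and it obeys the Cauchy-Schwarz inequality
\begin{equation}\label{cs}
|\ql{xy}{zw}|\leq d(x,y)d(z,w).
\end{equation}
A bounded sequence or net $\triangle$-converges to $x$ if its projections on every geodesic segment issuing from $x$ tend to $x$. We write $x_n\dto x$ for this, and $x_n\to x$ for metric convergence.

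\begin{lemma}\label{delta}
(i) A bounded sequence (net) has a $\triangle$-convergent subsequence (subnet). If a bounded net $\triangle$-converges to $x$, then so does some sequence of its elements.\\
(ii) Convex lower semicontinuous functions are $\triangle$-lower semicontinuous.\\
(iii) If $x_n\dto x$, then $\liminf\ql{zx}{xx_n}\geq0$ for all $z\in X$. In particular, $x_n\to x$ if moreover $\limsup d(z,x_n)\leq d(z,x)$ for some $z$.
\end{lemma}

\begin{proof}
For (i) see Section 2.3 and Proposition 5.1 of \cite{lp}, for (ii) see \cite{bac}, and for (iii) see Theorem 2.6 of \cite{ak}.
\end{proof}

The barycenter of $y_1,\dots,y_k$ with weights $t_i\geq0$, $\sum t_i=1$, is the unique minimizer $b$ of $\sum t_id^2(\cdot,y_i)$.

\begin{lemma}[\cite{st1}]\label{bar}
The barycenter depends continuously on the points and the weights, and lies in every closed convex set containing the points. It satisfies $\varphi(b)\leq\sum t_i\varphi(y_i)$ for each convex lower semicontinuous $\varphi:X\to\,]-\infty,+\infty]$, and
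\begin{equation}\label{variance}
\sum t_i\big(d^2(z,y_i)-d^2(b,y_i)\big)\geq d^2(z,b),\qquad\forall z\in X.
\end{equation}
\end{lemma}

Let $K\subset X$ be a convex set that contains the barycenters of its finite subsets, and let $f:K\times K\to\mathbb R$. The equilibrium problem $EP(f,K)$ asks for $x\in K$ with $f(x,y)\geq0$ for all $y\in K$. Given $C:K\to2^K$, the quasi-equilibrium problem $QEP(f,C)$ asks for $x$ with
$$x\in C(x)\quad\text{and}\quad f(x,y)\geq0,\ \ \forall y\in C(x).$$
The standard conditions, with the labels used in \cite{km}, are the following.\\
$P1$: $f$ vanishes on the diagonal.\\
$P2$: $f$ is upper semicontinuous in its first argument.\\
$P3$: $f$ is convex and lower semicontinuous in its second argument.\\
$P4$: $f$ is monotone, that is, $f(x,y)+f(y,x)\leq0$ on $K\times K$.\\
Our main bifunction need not satisfy $P3$, so we work with three consequences of $P1$ and $P3$.\\
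$B1$: $\sum t_if(b,y_i)\geq0$ whenever $b$ is the barycenter of $y_1,\dots,y_k\in K$ with weights $t_i$.\\
$B2$: $f(x,(1-t)x\oplus ty)\leq tf(x,y)$ for $0<t\leq1$.\\
$B3$: If $y_n\dto x$ in $K$, then $\liminf f(x,y_n)\geq0$.\\
In a linear space $B1$ is the diagonal convexity of Zhou and Chen \cite{zc}. We call $f$ pseudo-monotone in the sense of Brezis \cite{br} if it satisfies\\
$B4$: If $x_n\dto x$ in $K$ and $\liminf f(x_n,x)\geq0$, then $\limsup f(x_n,y)\leq f(x,y)$ for all $y\in K$.\\
This is weaker than $\triangle$-upper semicontinuity of $f(\cdot,y)$, and it should not be confused with the pseudo-monotonicity considered in \cite{km}.

In linear spaces, existence under $B4$ goes back to Brezis, Nirenberg and Stampacchia \cite{bns}, and moving constraints were treated by Joly and Mosco \cite{jm}. In Hadamard spaces, existence theorems under convexity or quasiconvexity assumptions are found in \cite{nr,km,kk,kc,dp}. The linear proofs do not carry over directly, because three points can have a noncompact closed convex hull \cite{go} and the weak topology need not be Hausdorff \cite{lp}.

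A principal use of variational inequalities in Hilbert spaces is to solve nonsymmetric elliptic equations, and our aim is to do the same in Hadamard spaces. Let $(M,g)$ be a Riemannian manifold with a smooth vector field $V$, and put $L=\Delta_g+V$. A map $u$ from $M$ to a Riemannian manifold is called $V$-harmonic if
\begin{equation}\label{pde}
\tr_g\nabla du+du(V)=0.
\end{equation}
In general this is not an Euler-Lagrange equation. For smooth targets it was solved by probabilistic, heat flow and continuity methods (see \cite{ke,jy,cjw}), and L\"ubke \cite{lu} found that for flat bundles over Hermitian manifolds its solvability is governed by a stability condition. For singular targets, the theory of Gromov-Schoen, Korevaar-Schoen and Jost \cite{gs,ks,jo} rests on minimizing an energy. Sturm \cite{st2,st3} studied nonlinear Markov operators and semigroups with singular targets without a symmetry assumption, but we know of no existence, uniqueness and regularity theory for \eqref{pde} in Hadamard spaces. The way to one is suggested by the two examples in the last section of \cite{km}, namely $\varphi(y)-\varphi(x)$ and $\ql{(Tx)x}{xy}$. We take the energy for $\varphi$, take composition with a flow for $T$, differentiate the second example in time, and add the two.

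The plan of the paper is this. In Section 2 we solve $QEP(f,C)$ under $B1$ and $B4$ (Theorem \ref{qep}). In Section 3 we obtain resolvents and equilibrium points for monotone bifunctions on domains that need not be closed. Section 4 defines $V$-harmonic maps into a Hadamard space and builds their bifunction. In Section 5 we prove Lipschitz regularity (Theorem \ref{lip}) and solve the Dirichlet problem (Theorem \ref{dirichlet}). Section 6 contains the stability criterion for equivariant maps (Theorem \ref{stable}), and Section 7 gives examples. Two more lemmas are needed first.

\begin{lemma}\label{qlin}
For every $z\in X$, the bifunction $(x,y)\mapsto\ql{zx}{xy}$ satisfies $B1$, $B2$ and $B3$.
\end{lemma}

\begin{proof}
These are restatements of \eqref{variance}, \eqref{cn} and Lemma \ref{delta}(iii), respectively.
\end{proof}

\begin{lemma}[\cite{all}]\label{schauder}
A continuous self-map of a nonempty Hadamard space whose range is relatively compact has a fixed point.
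\end{lemma}

\section{\bf Existence of Solutions}

In this section $K\subset X$ is nonempty, bounded, closed and convex, and $C:K\to2^K$ has nonempty closed convex values. We say that $C$ is Mosco continuous if, whenever $x_n\dto x$,\\
$M1$: every $\triangle$-limit of points $y_n\in C(x_n)$ belongs to $C(x)$;\\
$M2$: $d(y,C(x_n))\to0$ for every $y\in C(x)$.

\begin{theorem}\label{qep}
Let $C$ be Mosco continuous, and let $f$ satisfy either\\
(a) $P2$, $B1$ and $B4$, or\\
(b) $P1$, $P2$, $P3$ and $P4$.\\
If $C$ is not constant, assume also that the functions $f(x,\cdot)$, $x\in K$, are equicontinuous. Then $QEP(f,C)$ has a solution.
\end{theorem}

\begin{proof}
By Lemma \ref{bar}, $B1$ holds in both cases. For $y\in K$ put $p_y(x)=P_{C(x)}y$. Let $x_n\dto x$. By $M2$, $\limsup d(y,p_y(x_n))\leq d(y,p_y(x))$. By $M1$ and Lemma \ref{delta}(ii), each $\triangle$-convergent subsequence of $\{p_y(x_n)\}$ has limit $p_y(x)$, and by Lemma \ref{delta}(iii) it converges in the metric. Therefore
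\begin{equation}\label{proj}
p_y(x_n)\to p_y(x)\quad\text{and}\quad f(x_n,p_y(x_n))-f(x_n,p_y(x))\to0.
\end{equation}
It follows that $p_y$ is continuous with compact range, and that $x\mapsto f(x,p_y(x))$ is upper semicontinuous.

The set $A=\{x\in K:x\in C(x)\}$ is closed by $M1$. We claim that for each finite set $F=\{y_1,\dots,y_k\}\subset K$ there is $x_F\in A$ with
\begin{equation}\label{finite}
f(x_F,p_y(x_F))\geq0,\qquad\forall y\in F.
\end{equation}
If not, the open sets $U_i=\{x\in K:f(x,p_{y_i}(x))<0\}$ cover $A$. Let $t_i(x)$ be the weights proportional to $d(x,K\setminus U_i)+d(x,A)$, where the distance to the empty set is taken to be $1$. They are well defined and continuous. Let $T(x)\in C(x)$ be the barycenter of the points $p_{y_i}(x)$ with weights $t_i(x)$. By Lemma \ref{bar}, $T$ is continuous with relatively compact range, so it has a fixed point $x$ by Lemma \ref{schauder}. Then $x\in A$, and hence $t_i(x)>0$ only if $x\in U_i$. This gives $\sum t_i(x)f(x,p_{y_i}(x))<0$, contrary to $B1$.

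Order the finite sets by inclusion, and take a subnet of $\{x_F\}$ that $\triangle$-converges to a point $x\in K$. Let $y\in C(x)$. Applying Lemma \ref{delta}(i) to a tail of this subnet, we find finite sets $F_n\supset\{x,y\}$ such that $x_n:=x_{F_n}\dto x$. By $M1$, $x\in C(x)$. Since $p_x(x)=x$ and $p_y(x)=y$, \eqref{proj} and \eqref{finite} give
$$\liminf f(x_n,x)\geq0\quad\text{and}\quad\liminf f(x_n,y)\geq0.$$
In case (a), $B4$ yields $f(x,y)\geq0$. In case (b) we get $f(y,x)\leq\liminf f(y,x_n)\leq0$ for every $y\in C(x)$. For $y_t=(1-t)x\oplus ty$ this implies
$$0=f(y_t,y_t)\leq(1-t)f(y_t,x)+tf(y_t,y)\leq tf(y_t,y),$$
and $P2$ gives $f(x,y)\geq0$ as $t\to0$.
\end{proof}

\section{\bf The Auxiliary Problem and the Resolvent}

For $\bar x\in X$ and $\lambda>0$, the auxiliary bifunction of \cite{km} is
$$\tilde f(x,y)=f(x,y)+\lambda\ql{\bar xx}{xy}.$$
For monotone bifunctions satisfying $P3$ on a closed convex set, its equilibrium problem is treated in \cite{kk,kc}. Here the domain will be the set of maps of finite energy, which is not closed, and $P3$ is not available.

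\begin{theorem}\label{res}
Let $\varphi:X\to[0,+\infty]$ be convex and lower semicontinuous, let $\D=\{\varphi<+\infty\}$, and let $o\in\D$. Suppose that $f:\D\times\D\to\mathbb R$ satisfies $P2$, $P4$, $B1$, $B2$, $B3$ and, for some $c>0$,
\begin{equation}\label{growth}
f(o,x)\geq\varphi(x)-c(1+d(o,x)),\qquad\forall x\in\D.
\end{equation}
(i) For all $\bar x\in X$ and $\lambda>0$, $EP(\tilde f,\D)$ has a unique solution $J_\lambda\bar x$.\\
(ii) If $N=\{x\in\D:f(o,x)\leq0\}$ is bounded, then the solution set of $EP(f,\D)$ is nonempty and bounded, and $J_\lambda o$ converges to a solution as $\lambda\to0$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{qlin}, $\tilde f$ satisfies $P2$, $B1$, $B2$ and $B3$. Moreover
\begin{equation}\label{strong}
\tilde f(x,y)+\tilde f(y,x)\leq-\lambda d^2(x,y),
\end{equation}
which gives uniqueness. If $x_n\dto x$ in $\D$ and $\liminf\tilde f(x_n,x)\geq0$, then \eqref{strong} and $B3$ force $x_n\to x$. So $B4$ follows from $P2$.

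For $R>\varphi(o)$, the set $K_R=\{x:\varphi(x)+d(o,x)\leq R\}$ is bounded, closed and convex. By Theorem \ref{qep} with $C\equiv K_R$, $EP(\tilde f,K_R)$ has a solution $x$. From $\tilde f(x,o)\geq0$, \eqref{strong}, \eqref{growth} and \eqref{cs} we obtain
$$\varphi(x)+\lambda d^2(o,x)\leq c+(c+\lambda d(\bar x,o))d(o,x).$$
This bound does not involve $R$, so $\varphi(x)+d(o,x)<R$ when $R$ is large. For $y\in\D$ and small $t>0$, the point $y_t=(1-t)x\oplus ty$ then lies in $K_R$, and $B2$ gives $0\leq\tilde f(x,y_t)\leq t\tilde f(x,y)$.

(ii) By $P4$, all solutions lie in $N$. Put $x_\lambda=J_\lambda o$ and $r_\lambda=d(o,x_\lambda)$. Since $f(x_\lambda,o)\geq\lambda r_\lambda^2$, also $x_\lambda\in N$. For $\mu<\lambda$, test the inequality for $x_\lambda$ with $x_\mu$, test the one for $x_\mu$ with $x_\lambda$, and add. By $P4$,
$$(\lambda+\mu)d^2(x_\lambda,x_\mu)\leq(\lambda-\mu)(r_\mu^2-r_\lambda^2).$$
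Thus $r_\lambda$ increases to a finite limit as $\lambda$ decreases to $0$, and $x_\lambda$ converges to a point $x$. By \eqref{growth}, $\varphi$ is bounded on $N$, so $x\in\D$. Now $P2$ gives $f(x,y)\geq\limsup f(x_\lambda,y)\geq0$ for all $y\in\D$.
\end{proof}

\section{\bf The Bifunction of a Drift}

From now on $(Y,\rho)$ is an arbitrary Hadamard space. Measurable maps into $Y$ are understood to have separable range. We use the Sobolev spaces $W^{1,2}(U,Y)$ of Korevaar and Schoen, and write $e(u)$ for the energy density and $\tr u$ for the boundary trace. What we need about them is collected in the next lemma.

\begin{lemma}\label{ks}
Let $U$ be a compact connected Riemannian manifold with smooth boundary, and let $u,v\in W^{1,2}(U,Y)$.\\
(i) $e(u)$ is the trace of an integrable, nonnegative, symmetric tensor $\pi^u$. If $Z$ is a smooth vector field with flow $\phi_t$ and $|u_*Z|=\pi^u(Z,Z)^{1/2}$, then $\rho(u\circ\phi_t,u)/|t|\to|u_*Z|$ in $L^2_{\rm loc}$ of the interior as $t\to0$. For $t>0$, $\rho(u\circ\phi_t,u)\leq\int_0^t|u_*Z|\circ\phi_s\,ds$ almost everywhere.\\
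(ii) $\rho(u,v)\in W^{1,2}(U)$, its trace is $\rho(\tr u,\tr v)$, and $|Z\rho(u,v)|\leq|u_*Z|+|v_*Z|$.\\
(iii) An $L^2$-limit of maps of bounded energy is in $W^{1,2}$, the traces converge in $L^2$, and the energy with any smooth nonnegative weight is lower semicontinuous.\\
(iv) Composition with a nonexpansive map does not increase $e(u)$. If $\eta:U\to[0,1]$ is smooth, then $(1-\eta)u\oplus\eta v\in W^{1,2}(U,Y)$.\\
(v) $\inf_{p\in Y}\int_U\rho^2(u,p)\leq c_U\int_Ue(u)$.
\end{lemma}

\begin{proof}
For (i)--(iv) see Sections 1.6, 1.9, 1.12, 2.3 and 2.4 of \cite{ks}. For the Poincar\'e inequality (v) see \cite{hkst}.
\end{proof}

The term $du(V)$ in \eqref{pde} has no immediate meaning in $Y$. The quasi-linearization lets us pair it with a second map.

\begin{lemma}\label{theta}
Let $u\in W^{1,2}_{\rm loc}$ and $v\in L^2_{\rm loc}$ be maps from an open Riemannian manifold to $Y$. There is a locally integrable $1$-form $\theta(u,v)$ such that, for every smooth vector field $Z$ with flow $\phi_t$,
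\begin{equation}\label{deftheta}
\theta(u,v)(Z)=\lim_{t\to0}\frac{\rho^2(u\circ\phi_t,v)-\rho^2(u,v)}{2t}\quad\text{in }L^1_{\rm loc}.
\end{equation}
Almost everywhere it has the following properties.\\
(i) $\theta(u,u)=0$ and $|\theta(u,v)(Z)-\theta(u,w)(Z)|\leq|u_*Z|\rho(v,w)$.\\
(ii) $\theta(u,(1-\eta)u\oplus\eta v)=\eta\,\theta(u,v)$ for measurable $\eta$ with values in $[0,1]$.\\
(iii) If $v\in W^{1,2}_{\rm loc}$, then $\theta(u,v)(Z)+\theta(v,u)(Z)=\frac12Z\rho^2(u,v)$.
\end{lemma}

\begin{proof}
Write $u^t=u\circ\phi_t$. If $v$ is a constant $p$, then $\rho^2(u,p)\in W^{1,1}_{\rm loc}$, so the limit exists and equals $\frac12Z\rho^2(u,p)$. Hence it exists, and defines a $1$-form, when $v$ takes finitely many values. By \eqref{cs}, the quotients in \eqref{deftheta} for $v$ and for $w$ differ by at most $\rho(u^t,u)\rho(v,w)/|t|$. Maps with finitely many values are dense in $L^2_{\rm loc}$, so Lemma \ref{ks}(i) gives both the existence of $\theta$ and (i).

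For $w=(1-\eta)u\oplus\eta v$, inequality \eqref{cn} gives
$$\rho^2(u^t,w)-\rho^2(u,w)\leq(1-\eta)\rho^2(u^t,u)+\eta\big(\rho^2(u^t,v)-\rho^2(u,v)\big).$$
So $\theta(u,w)(Z)\leq\eta\,\theta(u,v)(Z)$. Replacing $Z$ by $-Z$ proves (ii).

Finally, by \eqref{cs}, the increment $\rho^2(u^t,v^t)-\rho^2(u,v)$ differs from
$$\big(\rho^2(u^t,v)-\rho^2(u,v)\big)+\big(\rho^2(u,v^t)-\rho^2(u,v)\big)$$
by at most $2\rho(u^t,u)\rho(v^t,v)$, which is $O(t^2)$ in $L^1_{\rm loc}$. This proves (iii).
\end{proof}

Korevaar and Schoen estimate the sum of the energies of two opposite interpolations (Section 2.4 of \cite{ks}). With the form $\theta$ a single interpolation can be estimated.

\begin{lemma}\label{var}
Let $u,v\in W^{1,2}_{\rm loc}$, let $\eta$ be smooth with values in $[0,1]$, and let $w=(1-\eta)u\oplus\eta v$. Then
\begin{align*}
e(w)\leq{}&(1-\eta)e(u)+\eta e(v)-2(1-\eta)\theta(u,v)(\nabla\eta)\\
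&+2\eta\,\theta(v,u)(\nabla\eta)+|\nabla\eta|^2\rho^2(u,v).
\end{align*}
\end{lemma}

\begin{proof}
Let a prime denote composition with $\phi_t$. Put $\delta=\eta'-\eta$, $a=\rho^2(u,u')$, $b=\rho^2(v,v')$, $H=\rho^2(u,v)$, $P=\rho^2(u',v)-H$ and $Q=\rho^2(u,v')-H$. Applying \eqref{cn} in each of the two arguments,
\begin{align*}
\rho^2(w,w')\leq{}&(1-\eta)(1-\eta')a+\eta\eta'b+\eta(1-\eta')(H+P)+(1-\eta)\eta'(H+Q)\\
&-\eta(1-\eta)H-\eta'(1-\eta')\rho^2(u',v').
\end{align*}
By \eqref{cs}, $\rho^2(u',v')\geq H+P+Q-a-b$. Therefore
$$\rho^2(w,w')\leq(1-\eta')(1+\delta)a+\eta'(1-\delta)b-(1-\eta')\delta P+\eta'\delta Q+\delta^2H.$$
Divide by $t^2$, let $t\to0$, and sum over the fields $Z$ of a local orthonormal frame.
\end{proof}

The following definition is modeled on the evolution variational inequalities of \cite{ags}. It is local, and it reduces to \eqref{pde} for smooth targets (see Remark \ref{smooth}).

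\begin{definition}\label{def}
A map $u\in W^{1,2}_{\rm loc}$ is $V$-harmonic if
\begin{equation}\label{H}
\int\theta(u,v)(\zeta V-\nabla\zeta)\,d\vol\geq\frac12\int\zeta\big(e(u)-e(v)\big)\,d\vol
\end{equation}
for every open set $U$ in the interior of its domain, every $v\in W^{1,2}_{\rm loc}(U,Y)$ and every nonnegative $\zeta\in C_c^\infty(U)$.
\end{definition}

Now let $M$ be compact and connected. We treat two cases together.

(D) $M$ has a nonempty smooth boundary and $u_0\in W^{1,2}(M,Y)$ is given. Then $X=L^2(M,Y)$, and $\D$ is the set of $u\in W^{1,2}(M,Y)$ with $\tr u=\tr u_0$.

(E) $M$ is closed, and $\Gamma=\pi_1(M)$ acts on $Y$ by isometries. Then $X$ and $\D$ consist of the equivariant maps from the universal cover $\widetilde M$ to $Y$ of class $L^2_{\rm loc}$ and $W^{1,2}_{\rm loc}$, respectively. We fix a locally Lipschitz map $u_0\in\D$ (see Section 2.6 of \cite{ks}). Vector fields and flows are lifted to $\widetilde M$, while $\rho(u,v)$, $e(u)$ and $\theta(u,v)$ descend to $M$.

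There is a smooth function $\omega>0$ on $M$ with $\operatorname{div}(\omega V-\nabla\omega)=0$. On a closed manifold it is the invariant density of the diffusion generated by $L$ (see Section V.4 of \cite{iw}). In case (D) we first extend $g$ and $V$ to a closed manifold containing $M$. Normalize $m=\omega\,\vol$ to have mass one, and put $W=V-\nabla\log\omega$. Then
\begin{equation}\label{divfree}
\int_MWh\,dm=0\quad\text{for all }h\in W^{1,1}(M)\text{ with zero trace on }\partial M.
\end{equation}
With the metric $d^2(u,v)=\int_M\rho^2(u,v)\,dm$, the space $X$ is a Hadamard space whose geodesics are the pointwise ones. For $u,v\in\D$ we define
\begin{gather*}
E(u)=\frac12\int_Me(u)\,dm,\qquad B(u,v)=\int_M\theta(u,v)(W)\,dm,\\
f(u,v)=E(v)-E(u)+B(u,v),
\end{gather*}
and we set $E=+\infty$ outside $\D$. If $Y$ is a manifold, then $\theta(u,v)(W)=-\langle du(W),\exp_u^{-1}v\rangle$. Such expressions are in general not convex in $v$ when $Y$ is curved (see \cite{klln}).

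\begin{proposition}\label{hyp}
The bifunction $f$ satisfies the hypotheses of Theorem \ref{res} with $\varphi=E$ and $o=u_0$. Moreover $f(u,v)=-f(v,u)$.
\end{proposition}

\begin{proof}
The energy is lower semicontinuous by Lemma \ref{ks}(iii), and convex by Lemma \ref{var} with constant $\eta$. Lemma \ref{theta}(iii) and \eqref{divfree} give $f(u,v)=-f(v,u)$, hence $P4$. By Lemma \ref{theta}(i), $B(v,\cdot)$ is Lipschitz on $X$ for each $v\in\D$. This gives \eqref{growth}. It also gives $P2$, because $f(u,v)=E(v)-E(u)-B(v,u)$. Condition $B2$ follows from Lemma \ref{theta}(ii).

Let $Z$ be a smooth field with compact support in the interior of $M$, and write $u^t=u\circ\phi_t$. By \eqref{deftheta}, $\int\theta(u,v)(Z)\,dm$ is the derivative at $0$ of $\psi(t)=\frac12d^2(u^t,v)$. If $b$ is the barycenter of $v_1,\dots,v_k\in\D$, then $t=0$ minimizes $\sum t_id^2(b^t,v_i)$. Since $Z$ is arbitrary,
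\begin{equation}\label{barid}
\sum t_i\theta(b,v_i)=0\quad\text{almost everywhere}.
\end{equation}
Together with $E(b)\leq\sum t_iE(v_i)$, this proves $B1$.

It remains to prove $B3$. By Lemma \ref{ks}(i), $d(u^t,u^s)\leq c|t-s|E(u)^{1/2}$ for $|s|,|t|\leq1$, and likewise for $v$. So $\psi$ is Lipschitz, and by \eqref{deftheta},
$$\psi'(t)=\int_M\big(\theta(u,v^{-t})(Z)\big)\circ\phi_t\,dm.$$
The Jacobian of $\phi_t$ with respect to $m$ is $1+O(t)$. Hence Lemma \ref{theta}(i) gives
\begin{equation}\label{unif}
|\psi'(t)-\psi'(0)|\leq c|t|E(u)^{1/2}\big(E(v)^{1/2}+d(u,v)\big).
\end{equation}
Let $v_n\dto u$. Since $B(u,v_n)$ is bounded, $f(u,v_n)\to+\infty$ along any subsequence with $E(v_n)\to+\infty$. So we may assume that $E(v_n)$ is bounded. By \eqref{unif} there is $c'$, independent of $n$ and of $t\in(0,1]$, such that
$$\int_M\theta(u,v_n)(Z)\,dm\geq\frac{d^2(u^t,v_n)-d^2(u,v_n)}{2t}-c't.$$
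Let $n\to\infty$, using Lemma \ref{delta}(iii), and then let $t\to0$. We get $\liminf\int\theta(u,v_n)(Z)\,dm\geq0$. Now take $Z=\chi W$, where $\chi$ is a cutoff function. Replacing $Z$ by $W$ changes the integral by at most $\|(1-\chi)|u_*W|\|_{L^2(m)}\sup_nd(u,v_n)$, which is as small as we wish. Thus $\liminf B(u,v_n)\geq0$. Since $E$ is $\triangle$-lower semicontinuous, $B3$ follows.
\end{proof}

\begin{proposition}\label{local}
Every solution of $EP(f,\D)$ is $V$-harmonic. In case (E), every $V$-harmonic map in $\D$ solves $EP(f,\D)$.
\end{proposition}

\begin{proof}
Let $u$ be a solution, and take $v$ and $\zeta$ as in Definition \ref{def}. In case (E), a partition of unity allows us to assume that $U$ projects injectively to $M$. Put $\eta=\zeta/\omega$. Let $w\in\D$ be obtained from $u$ by replacing it with $(1-\varepsilon\eta)u\oplus\varepsilon\eta v$ on $U$, equivariantly in case (E). By Lemmas \ref{var} and \ref{theta}(ii),
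$$0\leq f(u,w)\leq\varepsilon\int\Big(\frac\eta2\big(e(v)-e(u)\big)+\theta(u,v)(\eta W-\nabla\eta)\Big)\omega\,d\vol+O(\varepsilon^2).$$
Since $\omega(\eta W-\nabla\eta)=\zeta V-\nabla\zeta$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives \eqref{H}. Conversely, in case (E) and for $v\in\D$, a partition of unity lets us take $\zeta=\omega$ on $M$ in \eqref{H}, which then reads $f(u,v)\geq0$.
\end{proof}

\section{\bf Regularity and the Dirichlet Problem}

We first prove regularity. The comparison of a map with its translates is the method of Section 2.4 of \cite{ks}. Inequality \eqref{H} takes the place of the minimizing property used there.

\begin{theorem}\label{lip}
Every $V$-harmonic map $u$ into a Hadamard space is locally Lipschitz. For open sets $U'\Subset U''$ that are relatively compact in the interior of its domain,
$$\operatorname*{ess\,sup}_{U'}e(u)\leq c\int_{U''}e(u)\,d\vol,$$
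where $c$ depends only on $g$, $V$, $U'$ and $U''$.
\end{theorem}

\begin{proof}
We work in a small coordinate ball in $\mathbb R^n$ and sum over repeated indices $i,j$. Put $a^{ij}=\sqrt{\det g}\,g^{ij}$, $b^j=\sqrt{\det g}\,V^j$ and $\theta_j=\theta(\partial_j)$. Then \eqref{H} reads
$$\int\theta_j(u,v)(\zeta b^j-a^{ij}\partial_i\zeta)\,dx\geq\frac12\int\zeta a^{ij}(\pi^u_{ij}-\pi^v_{ij})\,dx.$$
Write $\pi=\pi^u$ and $q=\sum_k\pi_{kk}$. The function $q$ is comparable to $e(u)$, and $|\pi_{ij}|\leq q$.

Fix $k$, and let a subscript $t$ denote translation by $t$ in the $k$-th coordinate. The map $u_t$ satisfies the same inequality with coefficients $a_t,b_t$. Test the inequality for $u$ with $u_t$, test the one for $u_t$ with $u$, and add. Using Lemma \ref{theta}(iii) and integrating by parts, we obtain
\begin{align*}
&\frac12\int\rho^2(u,u_t)\,\partial_j(a^{ij}\partial_i\zeta-\zeta b^j)\,dx\\
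&\qquad+\int\theta_j(u_t,u)\big(\zeta(b_t-b)^j-(a_t-a)^{ij}\partial_i\zeta\big)\,dx\\
&\qquad\qquad\geq\frac12\int\zeta(a_t-a)^{ij}(\pi_t-\pi)_{ij}\,dx.
\end{align*}
Divide by $t^2$ and let $t\to0$. In the first integral, $\rho^2(u,u_t)/t^2\to\pi_{kk}$ in $L^1_{\rm loc}$. In the second, $|\theta_j(u_t,u)|/|t|\leq q_t^{1/2}\rho(u,u_t)/|t|$, and this bound converges in $L^1_{\rm loc}$ to $(q\pi_{kk})^{1/2}\leq q$. On the right we move the translation from $\pi$ to the smooth factor, and the limit is $-\frac12\int\partial_k(\zeta\partial_ka^{ij})\pi_{ij}\,dx$. Summing over $k$, we arrive at
\begin{equation}\label{sub}
\int q\,(\Delta_g\zeta+c|\nabla\zeta|+c\zeta)\,d\vol\geq0
\end{equation}
for all nonnegative test functions $\zeta$ in the ball.

Choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,1)$. Let $r$ be the distance from a point $x_0$. For $0<s\leq s_0$, with $s_0$ small, put
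$$\zeta=\int_{r/s}^\infty\tau\chi(\tau)\,d\tau,\qquad I(s)=s^{-n}\int\chi(r/s)\,q\,d\vol.$$
With $\chi$ and $\chi'$ evaluated at $r/s$, we have $\zeta\leq\chi$ and $|\nabla\zeta|\leq\chi/s$. Since $r\Delta_gr=n-1+O(r^2)$, we also have
$$\Delta_g\zeta\leq-s^{-2}\big(n\chi+\tfrac rs\chi'\big)+c\chi.$$
So \eqref{sub} gives $I'+c'I\geq0$, and $I(s)\leq\exp(c's_0)I(s_0)$. At a Lebesgue point $x_0$ of $q$, $I(s)$ tends to a fixed positive multiple of $q(x_0)$ as $s\to0$. This proves the estimate.

By Lemma \ref{ks}(ii), the functions $\rho(u,p)$ now have locally bounded gradients, uniformly in $p$. Letting $p$ run through a countable dense subset of the range of $u$, we see that $u$ is locally Lipschitz outside a null set. As $Y$ is complete, $u$ has a locally Lipschitz representative.
\end{proof}

\begin{remark}\label{smooth}
Let $Y$ be a Hadamard manifold. In \eqref{H} take $v=\exp_u(s\psi)$, where $\psi$ is a compactly supported Lipschitz field along $u$, and take $\zeta=1$ near the support of $\psi$. Differentiating at $s=0$ gives the weak form of \eqref{pde}, and a Lipschitz weak solution is smooth by elliptic regularity. Conversely, let $u$ be a smooth solution. Pairing \eqref{pde} with $\zeta\exp_u^{-1}v$ and using the convexity of $e$ along geodesics gives \eqref{H} for smooth $v$. A general $v$ is reached by projecting onto large balls and then smoothing.
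\end{remark}

\begin{theorem}\label{dirichlet}
Let $M$ be a compact connected Riemannian manifold with nonempty smooth boundary, let $V$ be any smooth vector field, and let $Y$ be any Hadamard space. For each $u_0\in W^{1,2}(M,Y)$ there is exactly one $V$-harmonic map $u\in W^{1,2}(M,Y)$ with $\tr u=\tr u_0$. It is locally Lipschitz in the interior, and it is continuous on $M$ if $\tr u_0$ is continuous. Any two $V$-harmonic maps $u,v\in W^{1,2}(M,Y)$ satisfy
\begin{equation}\label{compare}
\operatorname*{ess\,sup}_M\rho(u,v)\leq\operatorname*{ess\,sup}_{\partial M}\rho(\tr u,\tr v).
\end{equation}
\end{theorem}

\begin{proof}
For $u\in\D$ the function $\rho(u,u_0)$ has zero trace. By the Poincar\'e inequality and Lemma \ref{ks}(ii), $d^2(u,u_0)\leq c(E(u)+E(u_0))$. On the set $N$ of Theorem \ref{res} we also have $E(u)\leq c(1+d(u,u_0))$. Hence $N$ is bounded. Theorem \ref{res}(ii) and Propositions \ref{hyp} and \ref{local} give a $V$-harmonic map in $\D$, and Theorem \ref{lip} applies to it.

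The other assertions follow from a maximum principle: if $h\in W^{1,1}(M)$ has nonpositive trace and $Lh\geq0$ in distributions, then $h\leq0$. To prove it, let $k\geq0$ be smooth. Let $\psi$ be the smooth solution of $\omega^{-1}\operatorname{div}(\omega\nabla\psi)-W\psi=-k$ with $\psi=0$ on $\partial M$. Then $\psi\geq0$, and its outer normal derivative $\partial_\nu\psi$ is nonpositive. Test $Lh\geq0$ with $\omega(\psi-\varepsilon)^+$ and let $\varepsilon\to0$. We get
$$0\leq\int_M\big(\psi Wh-g(\nabla h,\nabla\psi)\big)\,dm=-\int_Mhk\,dm-\int_{\partial M}h\,\omega\,\partial_\nu\psi\leq-\int_Mhk\,dm.$$
So $h\leq0$.

If $u$ and $v$ are $V$-harmonic, add \eqref{H} for $(u,v)$ and for $(v,u)$. By Lemma \ref{theta}(iii), $L\rho^2(u,v)\geq0$. This gives \eqref{compare}, and hence uniqueness.

Finally let $\tr u_0$ be continuous, let $x_0\in\partial M$, and put $p=\tr u_0(x_0)$. Taking $v\equiv p$ in \eqref{H} gives $L\rho^2(u,p)\geq0$. Given $\varepsilon>0$, choose a smooth $h$ with $Lh=0$, $h\geq\rho^2(\tr u_0,p)$ on $\partial M$, and $h(x_0)<\varepsilon$. Then $\rho^2(u,p)\leq h$ on $M$, so $u$ is continuous at $x_0$.
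\end{proof}

\section{\bf Equivariant Maps and Stability}

We turn to case (E), where a solution need not exist even for smooth targets \cite{jy}. Let $\xi$ be a point of the boundary at infinity $\partial Y$. Let $b_\xi$ be a Busemann function of $\xi$, decreasing at unit speed along the rays to $\xi$ (see Chapter II.8 of \cite{bh}). If $\Gamma$ fixes $\xi$, then $\chi_\xi(\gamma)=b_\xi(\gamma p)-b_\xi(p)$ does not depend on $p$, and it defines a homomorphism $\chi_\xi:\Gamma\to\mathbb R$. So $W(b_\xi\circ u)$ is a function on $M$ for each $u\in\D$.

\begin{definition}
The degree of a fixed point $\xi\in\partial Y$ is
$$\deg\xi=\int_MW(b_\xi\circ u)\,dm,\qquad u\in\D.$$
The action is stable if every fixed point in $\partial Y$ has positive degree.
\end{definition}

By \eqref{divfree}, $b_\xi\circ u$ may be replaced here by any smooth function $h$ on $\widetilde M$ with $h\circ\gamma-h=\chi_\xi(\gamma)$. Thus the degree does not depend on $u$, and it is a linear function of the class $\chi_\xi\in H^1(M,\mathbb R)$. For $V=0$ all degrees vanish, and stability is the absence of fixed points at infinity, which is the classical sufficient condition for harmonic maps (see \cite{co,la,gs}). For flat bundles over Hermitian manifolds the model is the slope stability of \cite{lu}.

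Fix a finite generating set $S$ of $\Gamma$ and put $\delta(p)=\max_{\gamma\in S}\rho(\gamma p,p)$. This function is convex. Following Monod \cite{mo}, we call the action evanescent if $\delta$ is bounded on some unbounded set.

\begin{theorem}\label{stable}
Let $M$ be a closed connected Riemannian manifold with a smooth vector field $V$, and let $\pi_1(M)$ act by isometries on a Hadamard space $Y$. Let $\mathcal S\subset X$ be the set of equivariant $V$-harmonic maps.\\
(i) If $\mathcal S\neq\varnothing$, then every fixed point in $\partial Y$ has nonnegative degree. If in addition one of them has degree zero, then $\mathcal S$ contains a geodesic ray.\\
(ii) If the action is not evanescent, then $\mathcal S$ is nonempty and bounded.\\
(iii) If $Y$ is locally compact, then $\mathcal S$ is nonempty and bounded if and only if the action is stable.
\end{theorem}

\begin{proof}
By Proposition \ref{local}, $\mathcal S$ is the solution set of $EP(f,\D)$.

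(i) Let $\xi$ be a fixed point and write $b=b_\xi$. Let $\sigma_s(p)$ be the point at distance $s$ from $p$ on the ray from $p$ to $\xi$. The map $\sigma_s$ is nonexpansive and commutes with $\Gamma$. So for $z\in\D$ we have $\sigma_sz\in\D$ and $E(\sigma_sz)\leq E(z)$. Since $b$ is $1$-Lipschitz and $b(\sigma_sp)=b(p)-s$,
$$\rho^2(p',\sigma_sp)-s^2\geq2s\big(\rho(p',\sigma_sp)-s\big)\geq2s\big(b(p')-b(p)\big).$$
Hence $\theta(z,\sigma_sz)(Z)\geq sZ(b\circ z)$. Replacing $Z$ by $-Z$ gives equality. Consequently
\begin{equation}\label{push}
f(z,\sigma_sz)\leq s\deg\xi,\qquad\forall z\in\D,\ s>0.
\end{equation}
Taking $z\in\mathcal S$, we get $\deg\xi\geq0$.

Now suppose that $\deg\xi=0$ and $u\in\mathcal S$. Fix $s>0$, and put $w=\sigma_su$ and $z=J_1w$. Test the inequality defining $z$ with $\sigma_tz$. By \eqref{push}, we get $d^2(w,\sigma_tz)-t^2\geq0$. As $t\to\infty$, the functions $(\rho^2(w,\sigma_tz)-t^2)/2t$ converge pointwise to $b\circ w-b\circ z$. For $t\geq1$ they are dominated by $\rho(w,z)+\rho^2(w,z)$. Thus $\int(b\circ w-b\circ z)\,dm\geq0$, and so
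$$s\leq\int_M(b\circ u-b\circ z)\,dm\leq d(u,z).$$
Next test the same inequality with $u$. Since $f(z,u)\leq0$,
$$d^2(w,z)+d^2(z,u)\leq d^2(w,u)=s^2.$$
Therefore $z=w$, which means that $w$ solves $EP(f,\D)$. So the ray $s\mapsto\sigma_su$ lies in $\mathcal S$.

(ii) By Theorem \ref{res}(ii), it is enough to show that $N$ is bounded. Suppose that $u_n\in N$ and $R_n=d(u_0,u_n)\to\infty$. Then
\begin{equation}\label{escape}
E(u_n)=O(R_n)\quad\text{and}\quad B(u_0,u_n)\leq E(u_0).
\end{equation}
Let $F\subset\widetilde M$ be a bounded measurable fundamental domain. Let $U$ be a compact connected smooth domain that contains $F$ and $\gamma F$ for all $\gamma\in S$. By Lemma \ref{ks}(v), there are points $p_n\in Y$ with
\begin{equation}\label{near}
\|\rho(u_n,p_n)\|_{L^2(U)}=O(R_n^{1/2}).
\end{equation}
By equivariance, $\rho(\gamma p_n,p_n)\leq\rho(p_n,u_n(x))+\rho(u_n(\gamma x),p_n)$. Integrating over $x\in F$ gives $\delta(p_n)=O(R_n^{1/2})$. Fix $p\in Y$. As $u_0$ is bounded on $F$ and $m(M)=1$, \eqref{near} also gives $\rho(p,p_n)/R_n\to1$. By convexity,
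\begin{equation}\label{disp}
\delta((1-t)p\oplus tp_n)\leq\delta(p)+ctR_n^{1/2},\qquad0\leq t\leq1.
\end{equation}
The choice $t=R_n^{-1/2}$ shows that the action is evanescent. This proves (ii).

(iii) Stability is necessary by (i). For sufficiency, suppose that $N$ is unbounded and keep the notation of (ii). We shall find a fixed point of nonpositive degree. Since $Y$ is locally compact, a subsequence of the segments $[p,p_n]$ converges to a ray, with endpoint $\xi$ say. By \eqref{disp}, $\delta\leq\delta(p)$ on this ray. So $\Gamma$ fixes $\xi$.

The functions $h_n=\rho(u_0,p_n)-\rho(p,p_n)$ are uniformly Lipschitz on $U$. They converge uniformly to $b_\xi\circ u_0$, where $b_\xi(p)=0$ (Theorem II.8.13 of \cite{bh}). Hence $Wh_n\to W(b_\xi\circ u_0)$ weakly in $L^2(U)$. Lemma \ref{theta}(i) and \eqref{near} give
\begin{align*}
B(u_0,u_n)&=\int_F\theta(u_0,p_n)(W)\,dm+O(R_n^{1/2})\\
&=\int_F\rho(u_0,p_n)\,Wh_n\,dm+O(R_n^{1/2}).
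\end{align*}
Since $\rho(u_0,p_n)/R_n\to1$ uniformly on $F$, we conclude that $B(u_0,u_n)/R_n\to\deg\xi$. By \eqref{escape}, $\deg\xi\leq0$.
\end{proof}

The next corollary covers all $\mathbb R$-trees and all complete Euclidean buildings, locally compact or not.

\begin{corollary}\label{findim}
Let $Y$ have finite telescopic dimension in the sense of \cite{cl}. If $\Gamma$ fixes no point of $\partial Y$, then for every $V$ there is a Lipschitz equivariant $V$-harmonic map $\widetilde M\to Y$.
\end{corollary}

\begin{proof}
By Proposition 1.8 of \cite{cl}, an evanescent action on such a space fixes a point of $Y\cup\partial Y$. A fixed point in $Y$ gives a constant solution. In the remaining case apply Theorems \ref{stable}(ii) and \ref{lip}.
\end{proof}

When a fixed point has degree zero, the degrees alone cannot decide existence. For $M=S^1$ and $V=0$, a translation of $\mathbb R$ admits an equivariant harmonic map, and a parabolic isometry of the hyperbolic plane does not. One case is left open.

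\begin{problem}
Let $Y$ be finite-dimensional but not locally compact, and let the action be stable with a fixed point at infinity. Is $\mathcal S$ nonempty?
\end{problem}

\section{\bf Applications to Hermitian Geometry, Elliptic Systems and Games}

We end with four examples.

1. Every smooth elliptic operator $a^{ij}\partial_i\partial_j+b^i\partial_i$ has the form $\Delta_g+V$ for a suitable metric $g$. This applies to the operator $h^{\alpha\bar\beta}\partial_\alpha\partial_{\bar\beta}$ of a Hermitian manifold, and then \eqref{pde} is the Hermitian harmonic map equation of \cite{jy}. In this case $\omega$ corresponds to the conformal factor of Gauduchon \cite{ga}. Theorem \ref{dirichlet} solves the Dirichlet problem for Hermitian harmonic maps into every Hadamard space. By Corollary \ref{findim}, if the fundamental group of a compact Hermitian manifold acts on a tree or a complete Euclidean building without a fixed point at infinity, then there is a Lipschitz equivariant Hermitian harmonic map. No K\"ahler assumption is needed.

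2. The sign of the drift can decide existence. Let $\Gamma$ map onto the group $\langle a,b\mid aba^{-1}=b^2\rangle$, as it does for a surface of genus two. This group acts on the $3$-regular tree with exactly one fixed end $\xi$, and $\chi_\xi\neq0$. Let $\alpha$ be the harmonic $1$-form with periods $\chi_\xi$, and let $V$ be the vector field dual to $s\alpha$, where $s\in\mathbb R$. Then $\omega$ is constant and $\deg\xi=s\int|\alpha|^2dm$. By Theorem \ref{stable}, an equivariant $V$-harmonic map exists for every $s>0$ and for no $s<0$.

3. Theorem \ref{qep} also applies to systems that are not monotone. In case (D), let $Y$ be locally compact and let $\rho(u_0,p)\leq r$. Let the drift $V(x,y)\in T_xM$ be bounded, measurable in $x$ and continuous in $y\in Y$. We claim that some $u\in\D$ satisfies \eqref{H} with $V=V(x,u(x))$.

Define $f$ as in Section 4, but with $m=\vol$ and with $V(\cdot,u)$ in place of $W$. The convex set $K=\{u\in\D:\rho(u,p)\leq r+1,\ E(u)\leq R\}$ is compact by Theorem 1.13 of \cite{ks}. If $u_n\to u$ in $K$, then $\theta(u_n,v)\to\theta(u,v)$ weakly in $L^2$. This is clear when $v$ takes finitely many values, and it follows for all $v\in K$ by Lemma \ref{theta}(i). Since $V(\cdot,u_n)\to V(\cdot,u)$ in $L^2$, condition $P2$ holds. By compactness so does $B4$, and $B1$ follows from \eqref{barid}. Theorem \ref{qep} gives a solution $u$ of $EP(f,K)$.

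Testing with $u_0$ gives $E(u)\leq E(u_0)+cE(u)^{1/2}$, so $E(u)<R$ if $R$ is large. The proof of Proposition \ref{local} now yields \eqref{H} for $v\equiv p$. The weak maximum principle for operators with bounded coefficients then gives $\rho(u,p)\leq r$. Thus neither constraint is active, and \eqref{H} holds for all bounded $v$. Projecting onto large balls extends it to all $v$.

4. Consider a game whose strategy sets $K_1,\dots,K_k$ are nonempty bounded Hadamard spaces, and let $K$ be their product. Suppose that the cost $c_i:K\to\mathbb R$ of the $i$-th player is uniformly continuous, and convex in the $i$-th variable. Suppose also that this player must choose from a nonempty closed convex set $C_i(x_{-i})$ depending on the choices of the others, and that $C=\prod C_i$ is Mosco continuous. The bifunction
$$f(x,y)=\sum_i\big(c_i(y_i,x_{-i})-c_i(x)\big)$$
satisfies $P1$, $P2$, $P3$ and the equicontinuity hypothesis of Theorem \ref{qep}. So a generalized Nash equilibrium exists whenever $f$ is monotone or satisfies $B4$. The latter holds, for instance, if each $c_i$ is the sum of a continuous convex function of $x_i$ and a $\triangle$-continuous function of $x$.

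\end{document}
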